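# On Learning Monotone Boolean Functions: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Burch, and Langford showed that monotone Boolean functions of $n$ variables can be learned from uniform random examples with error $1/2-\Omega(1/\sqrt n)$, using only the two constants and the majority function as hypotheses. They also showed that $s$ membership queries cannot guarantee error below $1/2-O(\log(sn)/\sqrt n)$. We give short, self-contained proofs of both statements. For the first, a telescoping sum and an exchange of two coordinates replace the Kruskal–Katona theorem. The argument gives, for every $n$, the exact worst-case error of majority on a balanced target. For the second, we count the hypotheses that an algorithm can output, and so avoid analyzing what its queries reveal.

## 1. Introduction

A function $f:\{-1,1\}^n\to\{-1,1\}$ is *monotone* if raising a coordinate never lowers its value, and *fair* if $\mathbf E[f]=0$. The *error* of a hypothesis $g$ is $\Pr[g(x)\ne f(x)]$ and its *correlation* is $\mathbf E[fg]$, so correlation $c$ means error $1/2-c/2$. (Throughout, $x$ is uniform on the cube.)

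A learning algorithm reaches the unknown target $f$ through oracles. The oracle $SAMPLE$ supplies a random pair $(x,f(x))$, and the oracle $MEMBER$ evaluates $f$ at a point that the algorithm selects. After its last call, the algorithm commits to a hypothesis.

Kearns, Li, and Valiant [12] obtained error $1/2-\Omega(1/n)$ for monotone targets in polynomial time, and Bshouty and Tamon [6] obtained $1/2-\Omega((\log^2 n)/n)$. Blum, Burch, and Langford [5] then proved that majority has error at most $1/2-0.1/\sqrt n$ on every fair monotone function. From this they derived a learner with error $1/2-0.04/\sqrt n$, and they added the hardness result quoted above. These are Theorems 1, 8, and 10 of [5]. O'Donnell and Wimmer [15] later closed the logarithmic gap on the algorithmic side, using a strengthening of the Kruskal–Katona theorem.

There are several earlier routes to the statement about majority. The one in [5] combines the Kruskal–Katona theorem with a case analysis and binomial estimates. Amano and Maruoka [2] confirmed the conjecture of [5] that a single variable is the worst fair target. Amano and Tarui [3] found the worst target for every threshold and every density; extremal problems of this kind go back to Ahlswede and Katona [1]. The sharp bound also follows from the correlation inequality with which Chang, Liu, and Liu [7] proved Chvátal's conjecture. Their argument, which Ellis, Filmus, and Friedgut [8] streamlined, uses the Fourier transform and a dimension count. Finally, Benjamini, Kalai, and Schramm [4, Theorem 3.1] bound correlation with majority in terms of total influence, but that route loses a factor of $\sqrt{\log n}$.

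This paper reproves all three theorems of [5] at full strength. The contribution lies in the proofs. The proof about majority cites no earlier result and needs no shadows, extremal orderings, or Fourier analysis. It starts from the standard martingale that reveals one variable at a time. Falik and Samorodnitsky [9] use this martingale to study influences, and it underlies Kahn's conjecture in [10] (see [8, Section 3]). The step we have not seen elsewhere is to bound the total movement of the martingale at every point, and then use the symmetry of majority to transfer all of that movement to one variable.

The hardness proof keeps the idea from [5] of using a random monotone DNF formula with terms of length about $\log(sn)$. We draw a fixed number of independent terms, in the manner of Talagrand [16]. The analysis in [5] strengthens the oracle and tracks the conditional distribution of the target. We replace it with two familiar devices: counting the outputs of an algorithm that asks binary questions, as in [13], and the method of bounded differences [14], whose short calculation we include.

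We write $\mu=\mathbf E[f]$. The majority function $h$ equals $1$ when $\sum_i x_i>0$ and $-1$ otherwise.

## 2. Learning a fair target

The benchmark is the correlation of majority with a single variable,

$$\beta=\mathbf E[x_nh].$$

The intuition is that a fair monotone function is a weighted sum of the variables, in which each weight may depend on the earlier variables and the weights always total at least $1$. Majority cannot tell the unrevealed variables apart, so all the weight may as well sit on $x_n$.

**Theorem 1** *For every $n\ge1$ and every monotone $f:\{-1,1\}^n\to\{-1,1\}$,*

$$\mathbf E[(f-\mu)h]\ \ge\ (1-|\mu|)\,\beta .$$

*In particular, if $f$ is fair, then majority has error at most $1/2-\beta/2$, with equality for $f(x)=x_n$.*

We use one lemma about $f$ and one about $h$. In both, $a_i$ denotes a real function of $x_1,\dots,x_{i-1}$ alone.

**Lemma 2** *If $f$ is monotone, then $f-\mu=\sum_{i=1}^n a_ix_i$ for some $a_1,\dots,a_n\ge0$.*

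**Lemma 3** *If $\sum_i a_i\ge c$ at every point, then $\mathbf E\big[h\sum_i a_ix_i\big]\ge c\beta$.*

**Proof of Theorem 1.** At every point, the weights of Lemma 2 satisfy

$$\sum_i a_i\ \ge\ \Big|\sum_i a_ix_i\Big|\ =\ |f-\mu|\ \ge\ 1-|\mu| .$$

Apply Lemma 3. ∎

**Proof of Lemma 2.** Let $f_i(x_1,\dots,x_i)$ be the average of $f$ over the remaining variables, so that $f_0=\mu$ and $f_n=f$. Put

$$a_i=\tfrac12\big(f_i(x_1,\dots,x_{i-1},1)-f_i(x_1,\dots,x_{i-1},-1)\big),$$

which is nonnegative by monotonicity. The two values of $f_i$ in this formula have average $f_{i-1}$, so $f_i-f_{i-1}=a_ix_i$. Sum over $i$. ∎

**Proof of Lemma 3.** Exchanging $x_i$ and $x_n$ preserves $a_i$, $h$, and the uniform distribution. Hence $\mathbf E[a_ix_ih]=\mathbf E[a_ix_nh]$, and

$$\mathbf E\Big[h\sum_i a_ix_i\Big]-c\beta\ =\ \mathbf E\Big[\Big(\sum_i a_i-c\Big)\,x_nh\Big].$$

Fix $x_1,\dots,x_{n-1}$. Then $\sum_i a_i-c$ is a nonnegative constant, and $x_nh$ has nonnegative average over $x_n$ because $h$ is monotone. So the right side is nonnegative. ∎

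It remains to evaluate $\beta$. Let $k=\lfloor n/2\rfloor$. The average of $x_nh$ over $x_n$ is $1$ if exactly $k$ of the other variables equal $1$, and is $0$ otherwise. Thus

$$\beta=2^{-(n-1)}\binom{n-1}{k}=4^{-k}\binom{2k}{k}=\prod_{j=1}^k\Big(1-\frac1{2j}\Big)\ \ge\ \frac1{\sqrt{2n}}. \tag{1}$$

The inequality is clear for $n=1$. For $n\ge2$, it follows from $\beta^2\ge\frac14\prod_{j=2}^k(1-1/j)=1/(4k)$. Majority therefore has error at most $1/2-0.35/\sqrt n$ on every fair monotone function, whether $n$ is odd or even.

## 3. Learning an arbitrary monotone target

The algorithm is that of [5]: output a constant if the labels look biased, and majority otherwise. Since Theorem 1 already covers biased targets, no reduction to the fair case is needed.

**Theorem 4** *For any $0<\delta<1$, there is an algorithm that calls $SAMPLE$ $N=\lceil800\,n\ln(2/\delta)\rceil$ times, runs in time polynomial in $N$, and has the following guarantee. For every monotone target, with probability at least $1-\delta$, it outputs a hypothesis with error at most $1/2-0.1/\sqrt n$.*

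**Proof.** Let $\tilde\mu$ be the average of the $N$ labels. Output the constant $\operatorname{sign}(\tilde\mu)$ if $|\tilde\mu|\ge0.25/\sqrt n$, and output $h$ otherwise.

Hoeffding's inequality [11] for independent $\pm1$ variables states that $\Pr[|\tilde\mu-\mu|>\eta]\le2e^{-N\eta^2/2}$. So with probability at least $1-\delta$ we have $|\tilde\mu-\mu|\le0.05/\sqrt n$. Suppose this holds.

If the output is a constant, its correlation is at least $0.2/\sqrt n$. If the output is $h$, then $|\mu|\le0.3$. By symmetry, $|\mathbf E[h]|$ is the probability of a tie, which is $0$ for odd $n$ and $\beta$ for even $n$. Theorem 1 and (1) give

$$\mathbf E[fh]\ \ge\ (1-|\mu|)\beta+\mu\,\mathbf E[h]\ \ge\ (1-2|\mu|)\beta\ \ge\ \frac{0.4}{\sqrt{2n}}\ >\ \frac{0.2}{\sqrt n}.$$

In both cases the error is at most $1/2-0.1/\sqrt n$. ∎

## 4. Hardness of learning with queries

A deterministic algorithm that receives $s$ bits about the target chooses its hypothesis from a list of at most $2^s$ functions, and this list is fixed before the target is drawn. It is therefore enough to find a random monotone function that correlates poorly with everything on any given list of that length.

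**Theorem 5** *Let $n\ge2$ and $s\ge1$ be integers, and let $t=\lceil\log_2(sn)\rceil$. There is a distribution on monotone functions of $n$ variables under which every randomized algorithm making at most $s$ calls to $MEMBER$ and $SAMPLE$ has expected error at least $1/2-5t/\sqrt n$. In particular, polynomially many calls cannot guarantee expected error $1/2-\omega((\log n)/\sqrt n)$.*

**Proof.** We may assume $t\le\sqrt n$, since otherwise the bound is negative. Put $p=2^{-t}\le1/(sn)$, and let $m$ be the least integer with $(1-p)^m\le1/2$. Since $(1-p)^{1/p}<1/2$ and $(1-p)^{m-1}>1/2$, we have

$$m\le1/p\qquad\text{and}\qquad|1-2(1-p)^m|\le p. \tag{2}$$

Choose $t$-element sets $T_1,\dots,T_m\subseteq\{1,\dots,n\}$ uniformly and independently. Say that $x$ *satisfies* a set $T$ if $x_i=1$ for all $i\in T$. The target $f$ equals $1$ exactly at the points that satisfy some $T_j$, and so it is monotone.

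Let $\bar f(x)=\mathbf E_f[f(x)]$. We split the correlation of a hypothesis $g$ as

$$\mathbf E_x[fg]=\mathbf E_x[\bar fg]+Z_g,\qquad Z_g=\mathbf E_x[(f-\bar f)g], \tag{3}$$

and bound the two parts separately.

**Claim 1** $\mathbf E_x|\bar f(x)|\le4t/\sqrt n$.

**Proof.** Let $q(x)$ be the probability that $x$ satisfies a random $t$-set. Then $\mathbf E_x[q]=p$ and $\bar f=1-2(1-q)^m$. The map $u\mapsto(1-u)^m$ is $m$-Lipschitz on $[0,1]$, so (2) gives

$$|\bar f|\le p+2\,|q/p-1| .$$

For independent random $t$-sets $T$ and $T'$,

$$\mathbf E_x[q^2]=\mathbf E\big[2^{-|T\cup T'|}\big]=p^2\,\mathbf E\big[2^{|T\cap T'|}\big].$$

Now $2^{|T\cap T'|}$ counts the subsets $U$ of $T$ that lie in $T'$, and a given $U$ lies in $T'$ with probability at most $(t/n)^{|U|}$. Summing over $U$ and using $t^2\le n$, we get

$$\mathbf E_x\big[(q/p-1)^2\big]\ \le\ (1+t/n)^t-1\ \le\ e^{t^2/n}-1\ \le\ 2t^2/n .$$

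By Cauchy–Schwarz, $\mathbf E_x|\bar f|\le p+2\sqrt2\,t/\sqrt n\le4t/\sqrt n$. ∎

**Claim 2** *For any fixed nonempty set $G$ of at most $2^s$ hypotheses, $\mathbf E_f\big[\max_{g\in G}Z_g\big]\le5/\sqrt n$.*

**Proof.** Fix $g$, and note that $\mathbf E_f[Z_g]=0$. Replacing one set $T_j$ alters $f$ only at points that satisfy the old set or the new one. These form at most a $2p$ fraction of the cube, so $Z_g$ changes by at most $4p$.

Reveal the independent sets $T_j$ one at a time. At each step, the conditional expectation of $Z_g$ moves by an amount $\Delta\in[-4p,4p]$ with conditional mean zero. For $\lambda>0$, convexity bounds the conditional mean of $e^{\lambda\Delta}$ by $\cosh(4p\lambda)\le e^{8p^2\lambda^2}$. There are $m\le1/p$ steps, so $\mathbf E_f[e^{\lambda Z_g}]\le e^{8p\lambda^2}$. By Jensen's inequality,

$$\mathbf E_f\Big[\max_{g\in G}Z_g\Big]\ \le\ \frac1\lambda\ln\sum_{g\in G}\mathbf E_f\big[e^{\lambda Z_g}\big]\ \le\ \frac{s\ln2}{\lambda}+8p\lambda .$$

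With $\lambda=s\sqrt n/4$, this is at most $(4\ln2+2)/\sqrt n\le5/\sqrt n$. ∎

To finish, fix the algorithm's random choices, including any used for prediction, and fix the points that $SAMPLE$ will supply. All of these are independent of $f$. The algorithm is now a binary decision tree of depth at most $s$, whose leaves carry at most $2^s$ hypotheses. By (3) and the two claims, its expected correlation is at most $(4t+5)/\sqrt n\le10t/\sqrt n$. Averaging over the fixed choices proves the theorem. ∎

## 5. Conclusions

Both arguments apply a little more widely than stated. Lemma 3 uses only that $h$ is symmetric and monotone, so the inequality $\mathbf E[(f-\mu)h]\ge(1-|\mu|)\,\mathbf E[x_nh]$ holds whatever the threshold of $h$. The proof of Theorem 5 uses only that each oracle answer is one bit, so it covers learners that ask arbitrary yes-or-no questions about the target.

We have not reproved the later bound of O'Donnell and Wimmer [15], which gains a factor of $\log n$ by also allowing single variables as hypotheses. The proof of Lemma 3 shows that, for fair $f$, the ratio $\mathbf E[fh]/\beta$ is exactly the average of $\sum_i a_i$ over the points at which $x_n$ decides the majority. It would be interesting to know whether this identity leads to a shorter proof of their theorem.

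## References

[1] R. Ahlswede and G. Katona. Contributions to the geometry of Hamming spaces. *Discrete Math.*, 17:1–22, 1977.

[2] K. Amano and A. Maruoka. On learning monotone Boolean functions under the uniform distribution. In *ALT*, pages 57–68, 2002.

[3] K. Amano and J. Tarui. Monotone Boolean functions with $s$ zeros farthest from threshold functions. In *EuroComb*, DMTCS Proceedings AE, pages 11–16, 2005.

[4] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90:5–43, 1999.

[5] A. Blum, C. Burch, and J. Langford. On learning monotone Boolean functions. In *FOCS*, 1998.

[6] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *JACM*, 43(4):747–770, 1996.

[7] F. Chang, H. Liu, and M. Liu. A proof of Chvátal's conjecture via a sharp correlation inequality. arXiv:2609.19123, 2026.

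[8] D. Ellis, Y. Filmus, and E. Friedgut. Chvátal's conjecture: a proof from The Book. arXiv:2609.28404, 2026.

[9] D. Falik and A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.*, 16(5):693–712, 2007.

[10] E. Friedgut, J. Kahn, G. Kalai, and N. Keller. Chvátal's conjecture and correlation inequalities. *J. Combin. Theory Ser. A*, 156:22–43, 2018.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[12] M. Kearns, M. Li, and L. Valiant. Learning Boolean formulas. *JACM*, 41(6):1298–1328, 1994.

[13] S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11:23–35, 1993.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[15] R. O'Donnell and K. Wimmer. KKL, Kruskal–Katona, and monotone nets. *SIAM J. Comput.*, 42(6):2375–2399, 2013.

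[16] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.
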